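\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{A Short Proof of Bounded Dynamic Regret for\\ On-Policy Imitation Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An on-policy imitation learner trains on trajectories produced by its own policy, so every update changes the loss it is trying to minimize. Lee, Laskey, Tanwani, Aswani and Goldberg showed that projected gradient methods, with one or several steps per rollout, nevertheless converge and have bounded dynamic regret when this feedback is weak enough. We give one short proof of both guarantees. It rests on the observation that if the current parameter and the rolled-out parameter lie in a ball around the stationary policy, then a gradient step lands in a smaller ball. The proof works directly from the assumptions. It uses no variation bound, no fixed-point theorem and no contraction property of the gradient map, and the number of steps per rollout appears in none of its estimates. It covers every stepsize up to the inverse smoothness constant, whenever the sensitivity of the loss is below its strong convexity.
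\end{abstract}

\section{Introduction}

A robot trained only on a supervisor's demonstrations may drift into states that it has never seen. On-policy algorithms such as DAgger \citep{ross2011} and AggreVaTeD \citep{sun2017} address this by running the robot's current policy $\theta_n$ and asking the supervisor to label the states it visits. The resulting loss $f_n$ depends on $\theta_n$, which raises two questions. Do the policies settle down? If they do, is the limit a good policy for the states that it visits?

\citet{lee2018} studied these questions through the dynamic regret
\begin{align*}
R_D = \sum_{n=1}^N \Big( f_n(\theta_n) - \min_{\theta\in\Theta} f_n(\theta)\Big).
\end{align*}
Their main result, stated as Theorems 3 and 4 of the extended version of their article, concerns two projected gradient algorithms. Imitation Gradient takes one step per rollout and Multiple Imitation Gradient takes $K$. Under conditions on the loss and the stepsize, both converge and satisfy $R_D=O(1)$.

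The original proofs follow the moving minimizer of $f_n$. Later analyses of closely related problems measure progress against a stationary policy, which does not move. We adopt that point of view and show that it needs less machinery than has been used with it.

The contributions of this note are the following:
\begin{enumerate}
\item A self-contained proof of both theorems, given in full in Section~\ref{sec:mainproof}. It also removes their hypotheses on the condition number and on $K$.
\item Short derivations of two accompanying results of \citet{lee2018}: the link between sublinear regret and convergence, and the rate for DAgger. The latter needs a logarithmic correction in one boundary case.
\end{enumerate}

\section{Related Work}\label{sec:related}

Write $\alpha$ for the strong convexity of the loss, $\gamma$ for its smoothness and $\beta$ for its sensitivity to the rolled-out policy. \citet{cheng2018} proved that DAgger converges when $\beta<\alpha$. \citet{lee2018} treated the gradient algorithms using the path variation analysis of \citet{mokhtari2016} and the squared path variation analysis of \citet{zhang2017}. \citet{cheng2020} and \citet{lee2019} then reduced the case $K=1$ to a strongly monotone variational inequality. They obtained linear convergence and bounded regret for $\beta<\alpha$ and stepsizes $\eta<2(\alpha-\beta)/(\beta+\gamma)^2$.

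The same model is studied under the name of performative prediction \citep{perdomo2020,mendler2020,leezrnic2026}. \citet{drusvyatskiy2020} regard each update as a biased update on the loss at the stationary point, and they analyze both frequent and infrequent redeployment in this way. The shortest earlier argument we know that reaches $\eta=1/\gamma$ is that of \citet{wood2021}. It is written for $K=1$, and it quotes the existence of the stationary point and the contraction property of the gradient map.

For general $K$, the closest result is due to \citet{asadi2023}, who study temporal-difference learning with a frozen target. They prove linear convergence to a fixed point for $\beta<\alpha$, $\eta=1/\gamma$ and every $K$, on $\R^d$ and without projection. \citet{vanderwerf2026} give a contraction framework for frozen targets with stochastic operators.

In view of this work, we make no claim to the threshold $\beta<\alpha$ or to linear convergence. Our contribution is the economy of the complete argument, whose devices all have precedents. Step 1 below minimizes a residual over a compact set, as in the usual proof of the theorem of \citet{edelstein1962}. Step 2 is the classical three-point calculation for a projected gradient step \citep{beck2017,zhang2017}, applied with the bias viewpoint of \citet{drusvyatskiy2020}. It is a projected counterpart of the estimate of \citet{asadi2023}. Step 3 handles stale information with nested sets, as is done for asynchronous iterations \citep{bertsekas1989}. Section~\ref{sec:discussion} compares the proofs.

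\section{Preliminaries}

\subsection{Mathematical Background}

Let $\Theta\subset\R^d$ be compact and convex with Euclidean diameter $D>0$, and let $P_\Theta$ be the projection onto $\Theta$. We use two elementary facts. First, if $h$ has a $\gamma$-Lipschitz gradient on $\Theta$, then integration along the segment from $x\in\Theta$ to $w\in\Theta$ gives
\begin{align}\label{eq:smooth}
h(w)\le h(x)+\ip{\nabla h(x)}{w-x}+\frac{\gamma}{2}\|w-x\|^2 .
\end{align}
Second, the first-order optimality condition for $w=P_\Theta(p)$ reads
\begin{align}\label{eq:proj}
\ip{p-w}{w-u}\ge 0\qquad\text{for all }u\in\Theta .
\end{align}

\subsection{Imitation Learning}

Each $\theta\in\Theta$ defines a policy. Let $f_y(x)$ be the expected imitation loss of policy $x$ on trajectories generated by policy $y$. Gradients are always taken in the evaluation parameter $x$. As in \citet{lee2018}, the learner observes $f_n=f_{\theta_n}$ exactly. We write
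\begin{align*}
F(\theta)=\argmin_{x\in\Theta}f_\theta(x),\qquad v(\theta)=f_\theta(\theta)-f_\theta(F(\theta)),
\end{align*}
so that $R_D=\sum_{n=1}^N v(\theta_n)$. A parameter $\theta^\star$ is \emph{stationary} if it is optimal on its own trajectories, that is, if $v(\theta^\star)=0$.

\section{On-Policy Algorithms}

Each algorithm starts from an arbitrary $\theta_1\in\Theta$.

\paragraph{DAgger.} The next policy is $\theta_{n+1}=\argmin_{x\in\Theta}\sum_{m=1}^n f_m(x)$.

\paragraph{Imitation Gradient and Multiple Imitation Gradient.} Given a stepsize $\eta>0$ and an integer $K\ge1$, Multiple Imitation Gradient computes
\begin{align}\label{eq:alg}
\theta_n^1=\theta_n,\qquad
\theta_n^{k+1}=P_\Theta\big(\theta_n^k-\eta\nabla f_n(\theta_n^k)\big)\quad(1\le k\le K),\qquad
\theta_{n+1}=\theta_n^{K+1}.
\end{align}
Imitation Gradient is the case $K=1$.

\section{Main Results}

We work throughout under the four assumptions of \citet{lee2018}. The constants $\alpha,\beta,\gamma,G$ are positive, and each condition holds for all $x,x',y,y'\in\Theta$.

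\begin{assumption}[Strong Convexity]\label{as:convex}
$f_y(x')\ge f_y(x)+\ip{\nabla f_y(x)}{x'-x}+\frac{\alpha}{2}\|x'-x\|^2$.
\end{assumption}
\begin{assumption}[Smoothness and Bounded Gradient]\label{as:smooth}
$\|\nabla f_y(x)-\nabla f_y(x')\|\le\gamma\|x-x'\|$ and $\|\nabla f_y(x)\|\le G$.
\end{assumption}
\begin{assumption}[Stationary Optimum]\label{as:opt}
$\nabla f_y(F(y))=0$.
\end{assumption}
\begin{assumption}[Distribution Continuity]\label{as:cont}
$\|\nabla f_y(x)-\nabla f_{y'}(x)\|\le\beta\|y-y'\|$.
\end{assumption}

Put $\lambda=\beta/\alpha$ and $\psi=\alpha/\gamma$. Comparing Assumption~\ref{as:convex} with \eqref{eq:smooth} shows that $\alpha\le\gamma$.

\subsection{Imitation Gradient and Multiple Imitation Gradient}

\begin{theorem}\label{thm:main}
Suppose that $\lambda<1$ and $0<\eta\le1/\gamma$, and set
\begin{align*}
\kappa=\frac{1-\eta(\alpha-\beta)}{1+\eta(\alpha-\beta)}\in(0,1),\qquad C=\frac{(\beta+\gamma)^2}{2\alpha}.
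\end{align*}
There is a stationary point $\theta^\star$ such that, for every $K\ge1$, the iterates \eqref{eq:alg} satisfy
\begin{align*}
\|\theta_n-\theta^\star\|^2\le D^2\kappa^{n-1},\qquad
v(\theta_n)\le CD^2\kappa^{n-1},\qquad
R_D\le\frac{CD^2}{1-\kappa}.
\end{align*}
\end{theorem}

The proof is in the next section. The two original theorems are special cases.

\begin{corollary}[\citealp{lee2018}, Theorems 3 and 4]\label{cor:lee}
Suppose that $\lambda<1$ and that one of the following holds:
\begin{enumerate}
\item[(a)] $2\lambda<\psi$, \ $\eta=\frac{\alpha(\alpha^2-2\gamma\beta)}{2\gamma^2(\alpha^2-\beta^2)}$ \ and \ $K=1$;
\item[(b)] $\lambda\log4<\psi^{3/2}$, \ $0<\eta<\min\Big\{\frac1\gamma,\frac{\alpha^{5/2}-\gamma^{3/2}\beta\log4}{2\gamma^{3/2}\alpha\beta\log4}\Big\}$ \ and \ $K=\big\lceil\frac{1/\eta+\alpha}{2\alpha}\log4\big\rceil$.
\end{enumerate}
Then $\frac1NR_D=O(N^{-1})$, the instantaneous regret $v(\theta_n)$ tends to zero, and $\{\theta_n\}$ converges.
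\end{corollary}

\begin{proof}
It suffices to check that $0<\eta\le1/\gamma$. In (b) this is assumed. In (a) we have $\beta^2<2\gamma\beta<\alpha^2$, so $0<\eta<\alpha/(2\gamma^2)<1/\gamma$.
\end{proof}

\subsection{Solution Analysis under Dynamic Regret}

The next statement applies to any algorithm. It contains Corollary 1 and Theorem 1 of \citet{lee2018}.

\begin{proposition}\label{prop:gap}
If $\lambda<1$, then for every $\theta\in\Theta$,
\begin{align*}
\frac{\alpha(1-\lambda)^2}{2}\|\theta-\theta^\star\|^2\le v(\theta)\le C\|\theta-\theta^\star\|^2 .
\end{align*}
In particular, the stationary point is unique. A sequence of policies that converges to $\theta^\star$ has $R_D=o(N)$, and a sequence with $R_D=o(N)$ has a subsequence that converges to $\theta^\star$.
\end{proposition}

\subsection{DAgger}

We also recover the rate of \citet{cheng2018} and the regret bound that follows from it.

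\begin{proposition}\label{prop:dagger}
If $\lambda<1$, then DAgger converges to $\theta^\star$ with $v(\theta_n)=O(n^{2\lambda-2})$. Hence $\frac1NR_D$ is $O(\max(N^{-1},N^{2\lambda-2}))$ for $\lambda\ne\frac12$ and $O(N^{-1}\log N)$ for $\lambda=\frac12$. The logarithm cannot be removed.
\end{proposition}

This is Corollary 2 of \citet{lee2018}, except that the logarithm at $\lambda=\frac12$ is missing there.

\section{Complete Proofs of Algorithm Guarantees}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\paragraph{Step 1: the stationary point.}
Let $g(\theta)=\|\nabla f_\theta(\theta)\|$, which is $(\beta+\gamma)$-Lipschitz by Assumptions~\ref{as:smooth} and~\ref{as:cont}. Write $t=\|\theta-F(\theta)\|$. Strong convexity of $f_\theta$, applied at $F(\theta)$ and at $\theta$, gives
\begin{align}\label{eq:sandwich}
\frac\alpha2t^2\le v(\theta)\le g(\theta)\,t-\frac\alpha2t^2\le\frac{g(\theta)^2}{2\alpha}.
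\end{align}
Thus $\alpha t\le g(\theta)$. Since $\nabla f_\theta(F(\theta))=0$, Assumption~\ref{as:cont} yields $g(F(\theta))\le\beta t\le\lambda g(\theta)$. A minimizer $\theta^\star$ of $g$ on the compact set $\Theta$ therefore has $g(\theta^\star)=0$. Now \eqref{eq:sandwich} and the Lipschitz bound on $g$ give
\begin{align}\label{eq:upper}
v(\theta)\le C\|\theta-\theta^\star\|^2\qquad\text{for all }\theta\in\Theta .
\end{align}
Move the origin to $\theta^\star$ and write $f=f_{\theta^\star}$, so that $\nabla f(0)=0$.

\paragraph{Step 2: one gradient step.}
Let $x,y\in\Theta$ and $w=P_\Theta(x-\eta\nabla f_y(x))$. We claim that
\begin{align}\label{eq:ball}
\|x\|\le r\ \text{ and }\ \|y\|\le r\quad\Longrightarrow\quad\|w\|^2\le\kappa r^2 .
\end{align}
Apply strong convexity at $0$ on the left, and \eqref{eq:smooth} and strong convexity at $x$ on the right:
\begin{align}\label{eq:three}
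\frac\alpha2\|w\|^2\le\big(f(w)-f(x)\big)+\big(f(x)-f(0)\big)
\le\ip{\nabla f(x)}{w}+\frac\gamma2\|w-x\|^2-\frac\alpha2\|x\|^2 .
\end{align}
By Assumption~\ref{as:cont}, and then \eqref{eq:proj} with $u=0$,
\begin{align*}
\eta\ip{\nabla f(x)}{w}\le\eta\ip{\nabla f_y(x)}{w}+\eta\beta r\|w\|\le\ip{x-w}{w}+\eta\beta r\|w\| .
\end{align*}
Multiply \eqref{eq:three} by $2\eta$ and insert this bound. Because $2\ip{x-w}{w}+\|w-x\|^2=\|x\|^2-\|w\|^2$ and $\eta\alpha\le\eta\gamma\le1$, we obtain
\begin{align*}
(1+\eta\alpha)\|w\|^2\le(1-\eta\alpha)\|x\|^2+2\eta\beta r\|w\|\le(1-\eta\alpha)r^2+\eta\beta\big(r^2+\|w\|^2\big),
\end{align*}
which rearranges to \eqref{eq:ball}.

\paragraph{Step 3: one rollout.}
Take $y=\theta_n$ and $r=\|\theta_n\|$. The inner loop starts in the ball of radius $r$. By \eqref{eq:ball}, every step from this ball lands in the smaller ball of radius $\sqrt\kappa\,r$. So $\|\theta_{n+1}\|^2\le\kappa\|\theta_n\|^2$, however many steps are taken. This proves the first bound. The second follows from \eqref{eq:upper}, and the third by summing over $n$. \qed

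\subsection{Proof of Proposition~\ref{prop:gap}}

Step 1 involves no algorithm, so the upper bound is \eqref{eq:upper}. Keep the origin at $\theta^\star$. Strong convexity and $\nabla f(0)=0$ give $\ip{\nabla f(x)}{x}\ge\alpha\|x\|^2$, so by Assumption~\ref{as:cont},
\begin{align}\label{eq:mono}
\ip{\nabla f_y(x)}{x}\ge\alpha\|x\|^2-\beta\|y\|\|x\|\qquad\text{for all }x,y\in\Theta .
\end{align}
The left side vanishes at $y=\theta$, $x=F(\theta)$. Hence $\|F(\theta)\|\le\lambda\|\theta\|$ and $\|\theta-F(\theta)\|\ge(1-\lambda)\|\theta\|$, and the lower bound follows from \eqref{eq:sandwich}.

By the two bounds, $R_D=o(N)$ if and only if $\frac1N\sum_{n\le N}\|\theta_n\|^2\to0$. This condition holds when $\theta_n\to0$, and it forces $\liminf_n\|\theta_n\|=0$. \qed

\subsection{Proof of Proposition~\ref{prop:dagger}}

With the origin at $\theta^\star$, let $S_n=\sum_{m\le n}\|\theta_m\|$. The optimality condition for $\theta_{n+1}$ and \eqref{eq:mono} give
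\begin{align*}
0\ge\sum_{m=1}^n\ip{\nabla f_m(\theta_{n+1})}{\theta_{n+1}}\ge n\alpha\|\theta_{n+1}\|^2-\beta S_n\|\theta_{n+1}\| ,
\end{align*}
so $\|\theta_{n+1}\|\le\lambda S_n/n$. It follows that $S_n\le D\prod_{m<n}(1+\lambda/m)\le D(en)^\lambda$, and hence that $\|\theta_{n+1}\|\le\lambda e^\lambda Dn^{\lambda-1}$. The stated rates follow from \eqref{eq:upper} and summation.

For the last claim, take $\Theta=[-1,1]$, $f_y(x)=\frac12(x-y/2)^2$ and $\theta_1=1$. The assumptions hold with $\alpha=\gamma=1$ and $\beta=\frac12$. Here $\theta_{n+1}=S_n/(2n)$ and
\begin{align*}
S_n=\prod_{m<n}\Big(1+\frac1{2m}\Big)\ge\prod_{m<n}\sqrt{1+\frac1m}=\sqrt n .
\end{align*}
Therefore $v(\theta_{n+1})=\theta_{n+1}^2/8\ge1/(32n)$ and $R_D\ge\frac1{32}\log N$. \qed

\section{Discussion and Future Work}\label{sec:discussion}

We close by comparing Section~\ref{sec:mainproof} with the three existing routes to guarantees of this kind.

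\paragraph{Variation bounds.}
The original argument uses a sensitivity estimate for $F$, five lemmas and two measures of variation. It treats the two algorithms separately and needs a further argument to show that the policies converge. It must also balance $K$ against $\eta$, which is delicate. For example, $\alpha=\gamma=1$, $\beta=\frac13$, $\eta=\frac12$ and $K=3$ satisfy Corollary~\ref{cor:lee}(b), yet the denominator $1-4\beta^2\eta^2\gamma^3K^2/\alpha^3$ in the original regret bound is then zero. Step 3 involves no such balance and covers this case too.

\paragraph{Strong monotonicity.}
The variational inequality argument is short, but it cannot prove Corollary~\ref{cor:lee}(b). It uses only monotonicity and Lipschitz properties of the fields $\nabla f_y$, and these do not suffice. On the unit disc, replace every $\nabla f_y$ by the field $x\mapsto x+\sqrt8\,Jx$, where $J$ is a quarter turn. This field is $1$-strongly monotone and $3$-Lipschitz, and the numerical conditions in (b) hold with $\beta=\frac1{100}$ and $\eta=\frac29$. Since $(1-\eta)^2+8\eta^2=1$, every step is a rotation, and iterates that start away from the zero of the field never approach it. A proof must therefore use the fact that the fields are gradients. Ours does so through \eqref{eq:three}.

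\paragraph{Contraction of the gradient map.}
The argument of \citet{wood2021} can be iterated over the inner loop to handle $K>1$. To become a complete proof of Corollary~\ref{cor:lee}, it needs three further results. The first is the existence of $\theta^\star$, normally obtained from the sensitivity estimate for $F$ and Banach's theorem. The second is a conversion from distance to regret. Step 1 obtains both from the single display \eqref{eq:sandwich}.

The third is that $x\mapsto x-\eta\nabla f_y(x)$ is $(1-\eta\alpha)$-Lipschitz, a form of the Baillon--Haddad theorem. The textbook proof of that theorem evaluates the loss at points that may lie outside $\Theta$, where nothing is assumed, and its key inequality can fail on a convex subset of $\R^d$ \citep{drori2018}. The theorem does remain true on open convex sets, by additional arguments \citep{perezaros2019,wachsmuth2022}. Step 2 has no need of it, since it evaluates one function at three points of $\Theta$.

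\medskip
The shorter proof gives up two refinements, neither of which is part of the original theorems. Its factor $\kappa$ does not improve with $K$, unlike that of \citet{asadi2023}, and it does not reach the stepsizes above $1/\gamma$ allowed by \citet{wood2021}. On the other hand, it applies unchanged when $K$ varies from one rollout to the next. A natural next question is whether an equally direct argument can handle the adaptive regularization algorithm of \citet{lee2018}, for which the stationary point itself moves.

\end{document}
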